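\documentclass[aps,prd,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\SU}[1]{\mathrm{SU}(#1)}
\newcommand{\SUn}{\SU{N}}
\newcommand{\Un}{\mathrm{U}(N)}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\TT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{Local gauge fixing to the center for $\SUn$ flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a gauge for $\SUn$ lattice gauge theory that has finite range, is solved explicitly for the temporal links, has constant Jacobian, and leaves only $\ZN$ gauge transformations outside a set of measure zero. It respects all lattice translations in $D\geq3$ dimensions and half of them for $D=2$. Any gauge equivariant flow can therefore be replaced, with a bounded increase in range, by a possibly discontinuous flow that needs only $\ZN$ gauge symmetry. Two lower bounds limit further improvement. For $D\geq 3$, unconstrained gauge-invariant coordinates on an $L^D$ torus must place entropy of order $(L/r)^D\log N$ in variables extending beyond distance $r$, for $1\ll r\ll L$; this is attained when $L$ is a power of two. Our gauge transformation, taken modulo the center, lies in the Sobolev space $W^{1,p}$ for all $p<2$, and no gauge fixing to the center reaches $p=2$.
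\end{abstract}

\maketitle

\section{Introduction}

Flow-based samplers produce lattice field configurations by applying a trainable invertible map to simple random variables~\cite{Albergo}. In a gauge theory, a fraction $1/D$ of these variables is redundant. A model can either remove the redundancy at the outset or carry it through every layer in an equivariant way~\cite{Kanwar,Boyda,Abbott}.

Boyda \emph{et al.}~\cite{Boyda} took the second route for $\SUn$ because the first seemed to be blocked. As they explain in their Sec.~II\,B, gauges that can be solved explicitly, such as a maximal tree, break translation symmetry, whereas translation-invariant gauges impose implicit constraints on which no flow is known to act. They leave open whether the factorization found for $\mathrm{U}(1)$ Hamiltonians by Bender and Zohar~\cite{BenderZohar} has a counterpart for $\SUn$ or for the path integral. Their own models act on all links and preserve translations modulo $\mathbb{Z}_4\times\mathbb{Z}_4$.

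Here we show that all continuous gauge degrees of freedom of an $\SUn$ field can be factored out explicitly and \emph{locally}. The gauge condition sets each temporal link, up to a center element, equal to the inverse of a color frame built from two plaquettes on the next time slice. The spatial links remain independent Haar variables. The change of variables and its inverse both have bounded range. They are defined almost everywhere and commute with all translations for $D\geq3$, and with a subgroup of index two for $D=2$ (Theorem~\ref{thm:main}). For $\SU{3}$ in four dimensions, the 32 real variables per site become 24 unconstrained gauge-invariant ones and a $\mathbb{Z}_3$ gauge field.

The construction has two visible defects: the center gauge field remains, and the frames are singular in codimension two. We prove that both are necessary. For $D\geq3$, eliminating the center field forces an amount of nonlocal information that we determine up to constants when the lattice side is a power of two (Theorem~\ref{thm:center}). For the singularities we find the exact Sobolev threshold (Theorem~\ref{thm:sobolev}). These are exact statements about changes of variables. We do not claim that the resulting models are cheaper to train.

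Section~\ref{sec:setting} fixes notation and reviews earlier factorizations. Section~\ref{sec:frames} describes frames for a pair of matrices, and Sec.~\ref{sec:gauge} uses them to construct the gauge and the associated flows. The lower bounds are stated in Sec.~\ref{sec:limits}. Proofs are given in the appendices.

\section{Gauge fixing for flow-based sampling}\label{sec:setting}

\subsection{Fields and flows}

Let $G$ be a compact connected Lie group with center $Z$. The main example is $G=\SUn$ with $N\geq2$ and $Z=\ZN$. We write $[X]$ for the image of $X$ in $G/Z$, and fix a Borel section $s:G/Z\to G$ with $s([1])=1$. Then
\begin{equation}\label{eq:split}
 X=\kappa(X)\,s([X]),\qquad \kappa(X)\in Z,
\end{equation}
with $\kappa(zX)=z\kappa(X)$ for $z\in Z$. If $X$ is Haar distributed, $\kappa(X)$ and $[X]$ are independent and Haar distributed. All Haar measures have total mass one.

The lattice is $\Lambda=(\mathbb{Z}/L\mathbb{Z})^D$, with $D\geq2$ and $L\geq4$; for $D=2$ we take $L$ even. Distances are measured in the maximum norm. Direction $0$ is called temporal and directions $1,\dots,D-1$ spatial. A gauge transformation $g\in G^\Lambda$ acts on the space $\UU$ of link configurations by
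\begin{equation}
 (g\cdot U)_\mu(x)=g(x)\,U_\mu(x)\,g(x+\hat\mu)^{-1}.
\end{equation}
The target density is proportional to $e^{-S(U)}$ with respect to the product Haar measure $\mathcal{D}U$. The action $S$ may be any gauge-invariant function, and may include a fermion determinant.

We attach $U_\mu(x)$ to the site $x$. A map has \emph{range} at most $r$ if its output at each site is a function of its inputs within distance $r$. By a \emph{flow} we mean a measurable bijection between sets of full measure that preserves null sets in both directions; continuity is not assumed. An equivariant flow is defined on an invariant set and commutes with the symmetry there. Its \emph{model} is the image of the Haar prior.

\subsection{Earlier factorizations}

Maximal trees~\cite{Creutz} leave unconstrained variables, but these are loops as long as the lattice. Axial gauges adapted to a torus~\cite{Langmann} and the plaquette formulation~\cite{Batrouni} also contain long strings of links. The translation-invariant formulation of Ref.~\cite{BenderZohar} uses the lattice Green function, and retains local constraints in three spatial dimensions. Continuous flows~\cite{Bacchio,Gerdes} can keep the lattice symmetries, but act on the redundant variables.

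Two recent samplers work directly with plaquettes. Komijani~\cite{Komijani} reconstructs two-dimensional fields from independent plaquettes through lattice-sized holonomies. Singha \emph{et al.}~\cite{Singha} solve the Bianchi identities from coarse to fine scales, with $G$-valued variables at every scale. Theorem~\ref{thm:center} shows that, for $D\geq3$, only center-valued variables are needed above a fixed scale, and that a hierarchy of this kind is then optimal up to constants.

In the Hamiltonian setting, Garofalo \emph{et al.}~\cite{Garofalo} rule out dual formulations modeled on the abelian one, and expect nonlocal operator strings to be unavoidable for non-abelian groups. Tradeoffs between locality and redundancy in one spatial dimension are studied in Ref.~\cite{Tradeoff}.

Local gauge conditions are well known. In an abelian projection one diagonalizes a covariant field, such as a plaquette, at each site~\cite{tHooft81,Kronfeld}. A second covariant field reduces the symmetry to the center, as in the Laplacian center gauge~\cite{ForcrandPepe,ReinhardtTok}. We use this two-field frame. Imposed directly, however, it gives overlapping nonlinear constraints on the links from which it is built. The new step is to impose it one time step away, which turns the constraints into explicit formulas.

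\section{Frames for pairs of $\SUn$ variables}\label{sec:frames}

A \emph{frame} is a Borel map $\omega:R\to G$, defined on a conjugation-invariant set $R\subset G\times G$ of full measure, such that
\begin{equation}\label{eq:frame}
 \omega(XAX^{-1},XBX^{-1})\in X\,\omega(A,B)\,Z
\end{equation}
for all $X\in G$. The factor $Z$ is needed because central $X$ leave the pair unchanged.

\subsection{Frames on $\SU{2}$}

The traceless parts of $A$ and $B$ define two vectors in $\mathbb{R}^3$, which are rotated by conjugation. Unless they are linearly dependent, the Gram--Schmidt procedure completes them to an oriented orthonormal basis. This is an element of $\mathrm{SO}(3)=\SU{2}/\mathbb{Z}_2$, and its lift by $s$ is a frame.

\subsection{Frames on $\SUn$}\label{subsec:sun}

For general $N$ we proceed as follows.
\begin{enumerate}
\item Require $A$ to have distinct eigenvalues $e^{i\theta_j}$. Order them by the canonical cell of Ref.~\cite{Boyda}, so that $\theta_1<\dots<\theta_N<\theta_1+2\pi$ and $\sum_j\theta_j=0$. Choose unit eigenvectors $v_1,\dots,v_N$.
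\item Require $b_j:=v_j^\dagger Bv_{j+1}\neq0$ for $j<N$. Change the phases of $v_2,\dots,v_N$ in turn to make every $b_j$ positive.
\item Multiply the matrix $(v_1,\dots,v_N)$ by a phase to make its determinant one.
\end{enumerate}
The two requirements define an open invariant set $R$ of full measure. The result is a unique element $[\omega]\in G/Z$, depending smoothly on $(A,B)\in R$, and we set $\omega=s([\omega])$. The vectors $Xv_j$ meet the same conditions for the conjugated pair, which gives Eq.~\eqref{eq:frame}. Frames for other groups are supplied by Appendix~\ref{app:general}.

\section{Application to lattice gauge theory}\label{sec:gauge}

Put $\nu=2$ if $D\geq3$ and $\nu=0$ if $D=2$. At a site $y$, take the two adjacent untraced plaquettes
\begin{equation}
\begin{aligned}
 A(y)&=U_1(y)\,U_\nu(y+\hat1)\,U_1(y+\hat\nu)^{-1}U_\nu(y)^{-1},\\
 B(y)&=U_\nu(y)\,U_1(y-\hat1+\hat\nu)^{-1}\\
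 &\qquad\times U_\nu(y-\hat1)^{-1}U_1(y-\hat1),
\end{aligned}
\end{equation}
and set $\Omega(y;U)=\omega(A(y),B(y))$. The link $U_1(y)$ occurs only in $A(y)$, and $U_1(y-\hat1)$ only in $B(y)$. Hence the pair is Haar distributed, even conditionally on all other links, and $\Omega$ is defined almost everywhere.

\subsection{Three or more dimensions}

For $D\geq3$ the frames involve only spatial links. We transport each frame back by one time step,
\begin{equation}\label{eq:Phi}
 \Phi(x;U):=U_0(x)\,\Omega(x+\hat0;U),
\end{equation}
and call a configuration $W$ gauge fixed if
\begin{equation}\label{eq:gauge}
 \Phi(x;W)\in Z\quad\text{for all }x.
\end{equation}
The field $\Phi$ transforms like a group-valued Higgs field, up to the center, and Eq.~\eqref{eq:gauge} is its unitary gauge~\cite{FradkinShenker}. Each condition contains exactly one temporal link. The general solution is therefore
\begin{align}
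 W_i(x)&=a_i(x)\,s(w_i(x)),\quad i=1,\dots,D-1,\label{eq:Wi}\\
 W_0(x)&=a_0(x)\,\Omega(x+\hat0;W)^{-1},\label{eq:W0}
\end{align}
with free variables $w_i(x)\in G/Z$ and $a_\mu(x)\in Z$. Unlike the temporal gauge, this requires no recursion in time and causes no difficulty at the periodic boundary.

\subsection{Two dimensions}

For $D=2$ a time slice contains no plaquettes, so we pair the slices $x_0=2k$ and $x_0=2k+1$ into ladders. For odd $x_0$, the frame $\Omega(x+\hat0)$ involves only the next ladder, and we keep Eqs.~\eqref{eq:Phi} and~\eqref{eq:W0}. For even $x_0$ we replace them by
\begin{equation}\label{eq:rung}
 \Phi(x;U):=U_0(x)\,\Phi(x+\hat0;U),\quad W_0(x)=a_0(x).
\end{equation}
Together with Eq.~\eqref{eq:Wi}, this is again the general solution of Eq.~\eqref{eq:gauge}.

\subsection{The factorization}

Let $\UU^*$ be the gauge-invariant set of full measure on which all the frames used above are defined. Let $\Sigma\subset\UU^*$ be the set of solutions $W(w,a)$ of Eq.~\eqref{eq:gauge}. We give $\Sigma$ the measure $\sigma$ under which all $w_i(x)$ and $a_\mu(x)$ are independent and Haar distributed. Let $\TT$ consist of all translations if $D\geq3$, and of those with even temporal component if $D=2$.

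\begin{theorem}\label{thm:main}
For every compact connected Lie group $G$:
\begin{enumerate}
\item[(a)] The set $\Sigma$ is invariant under $\TT$ and meets each gauge orbit in $\UU^*$ in exactly one orbit of $Z^\Lambda$.
\item[(b)] For every integrable function $\mathcal{O}$,
\begin{equation}\label{eq:integration}
 \int\mathcal{D}U\,\mathcal{O}(U)=\int\mathcal{D}g\int d\sigma(W)\,\mathcal{O}(g\cdot W).
\end{equation}
\item[(c)] With $\varphi\in(G/Z)^\Lambda$ Haar distributed, the map
\begin{equation}
 \Theta:(\varphi,w,a)\longmapsto s(\varphi)\cdot W(w,a)
\end{equation}
is a measure-preserving bijection onto $\UU$, up to null sets. It commutes with $\TT$ and has range at most $2$, and its inverse has range at most $6$. In these coordinates a gauge transformation multiplies $\varphi$ from the left, fixes $w$, and changes $a$ by a $Z$-valued gauge transformation.
\end{enumerate}
\end{theorem}

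Gauge-invariant expectation values can thus be computed with the weight $e^{-S(W)}d\sigma(W)$, without a Faddeev--Popov factor. An action of finite range remains one of finite range. For a single matrix, Ref.~\cite{Boyda} reduces conjugation symmetry to the Weyl group acting on the maximal torus. Theorem~\ref{thm:main} is a counterpart for the whole lattice, with $\Sigma$ in place of the torus and $Z^\Lambda$ in place of the Weyl group.

\subsection{Flows}

\begin{coro}\label{cor:flows}
Let $f$ be a $Z^\Lambda$-equivariant flow of range at most $r$ on the variables $(w,a)$. Then
\begin{equation}
 \hat f=\Theta\circ(\mathrm{id}\times f)\circ\Theta^{-1}
\end{equation}
is a gauge equivariant flow of range at most $r+8$. Its model density at $\Theta(\varphi,w,a)$ equals that of $f$ at $(w,a)$, and it commutes with $\TT$ if $f$ does. Conversely, every gauge equivariant flow of range at most $r$ has the same model as some $\hat f$ with $f$ of range at most $r+8$.
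\end{coro}

For $\SUn$ and $D\geq3$ this gives coupling layers without a spatial mask. Choose real coordinates on $G/Z$ in which Haar measure is uniform on a unit cube. One type of layer applies a monotone spline to one real coordinate at every site. Its parameters are computed by an arbitrary convolutional network from the other real coordinates and the plaquettes of $a$.

A second type merges $a_\mu(x)=e^{2\pi ik/N}$ with a real coordinate $u(x)$ to form the angle $2\pi(k+u)/N$. It applies a circle diffeomorphism commuting with rotation by $2\pi/N$, conditioned on the other real coordinates and on the plaquettes of $a$ orthogonal to $\mu$. Both types have triangular Jacobians. Any composition of them gives a model that is exactly invariant under gauge transformations and all translations.

\subsection{Hamiltonian formulation}

Now regard $\Lambda$ as a spatial lattice, with any axis as direction $0$. The physical states of the pure gauge theory are the gauge-invariant functions in $L^2(\UU)$.

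\begin{coro}\label{cor:ham}
The map $\Theta$ identifies the physical states unitarily, and covariantly under $\TT$, with the $Z^\Lambda$-invariant functions in $L^2(\sigma)$. A bounded gauge-invariant operator supported on $Y\subset\Lambda$ acts on them as an operator supported within distance $10$ of $Y$.
\end{coro}

For a centerless group, such as $\mathrm{SO}(3)$ or $G_2$, the physical Hilbert space is therefore a tensor product over sites. Plaquette terms and the spectral projections of the electric energy of a link remain local in it. For these groups, the operator strings anticipated in Ref.~\cite{Garofalo} can be avoided if singular coordinates are allowed.

\section{Limits of local gauge fixing}\label{sec:limits}

\subsection{Removing the center}

One would like to replace $a$ by unconstrained gauge-invariant variables as well. To measure the cost, we define a \emph{coordinate system} to be a finite family of gauge-invariant measurable functions $\xi_i$ on $\UU$, with values in standard Borel spaces, together with \emph{footprints} $F_i\subset\Lambda$, such that:
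\begin{enumerate}
\item[(i)] $\xi_i$ depends only on links with both ends in $F_i$;
\item[(ii)] for each cube $Q$ with four sites per side, every gauge-invariant function of the links in $Q$ is almost everywhere a function of those $\xi_i$ whose footprints meet $Q$;
\item[(iii)] the joint law of the $\xi_i$ under $\mathcal{D}U$ has the same null sets as a product measure.
\end{enumerate}
A footprint thus records both where a coordinate is computed and where it is used. Condition (iii) says that there are no constraints, while allowing an arbitrary Jacobian. Neither continuity nor translation symmetry is required.

Let $\eta_r$ be the collection of coordinates whose footprints have diameter greater than the integer $r$. Let $H(\eta_r)$ be its Shannon entropy under $\mathcal{D}U$, which is infinite unless $\eta_r$ is discrete.

\begin{theorem}\label{thm:center}
Let $G$ be a compact connected Lie group and $D\geq3$.
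\begin{enumerate}
\item[(a)] Every coordinate system satisfies, for $1\leq r\leq L/100$,
\begin{equation}
 H(\eta_r)\geq\left\lfloor\frac{L}{100\,r}\right\rfloor^{D}\log|Z|.
\end{equation}
\item[(b)] If $L\geq16$ is a power of two, there is a system of independent coordinates that determines almost every gauge orbit and satisfies, for all $r\geq14$ at once,
\begin{equation}
 H(\eta_r)\leq 2D\left(\frac{26L}{r}\right)^{D}\log|Z|.
\end{equation}
\end{enumerate}
\end{theorem}

When $Z$ is trivial, the variables $w$ alone form a coordinate system for every $L$. Hence, for $D\geq3$, systems with footprints bounded uniformly in $L$ exist if and only if the center is trivial. For $\SUn$, the unavoidable nonlocal information is of order $\log N$ per block of side $r$. For $\Un$, including $\mathrm{U}(1)$, it is infinite.

The proof of (a) inserts center vortices~\cite{tHooft78} that link a large Wilson loop but cannot be detected by small observables near the loop. The same mechanism underlies the failure of additivity for gauge-invariant operator algebras~\cite{Casini}. The proof of (b) applies a block decomposition, in the spirit of Refs.~\cite{Balaban,Singha}, to the field $a$ alone.

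\subsection{Removing the singularities}

Any gauge fixing to the center assigns to each configuration the transformation that leads to it from its gauge-fixed representative. At a site $x$ this is a map $\Psi:\UU\to G/Z$ satisfying
\begin{equation}\label{eq:anyframe}
 \Psi(g\cdot U)=[g(x)]\,\Psi(U).
\end{equation}
In our gauge, $\Psi=[\Phi(x;\cdot)]$. Topological obstructions to continuous gauge fixing go back to Singer~\cite{Singer}, and codimension-two defects are familiar in center gauges~\cite{ForcrandPepe,ReinhardtTok}. The next result shows that no choice of gauge improves the Sobolev exponent. We define $W^{1,p}(\UU,G/Z)$ through matrix elements in the adjoint representation.

\begin{theorem}\label{thm:sobolev}
Let $G=\SUn$ with $N\geq2$.
\begin{enumerate}
\item[(a)] With the frame of Sec.~\ref{subsec:sun}, the map $\Psi=[\Phi(x;\cdot)]$ lies in $W^{1,p}$ for all $1\leq p<2$. Under $\mathcal{D}U$, the probability that $|d\Psi|>t$ is at most $C_N/t^2$, with $C_N$ depending only on $N$.
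\item[(b)] No map in $W^{1,2}(\UU,G/Z)$, local or not, satisfies Eq.~\eqref{eq:anyframe} almost everywhere for each $g$.
\end{enumerate}
\end{theorem}

This is relevant when a model is trained by differentiating through a frame. Using more loops, smeared links, or Laplacian eigenvectors cannot make the frame weakly differentiable with a gradient of finite second moment.

\section{Outlook}

For $D\geq3$, explicit factorization of the continuous $\SUn$ gauge freedom is compatible with translation symmetry and with strict locality. A sampler need only respect a $\ZN$ gauge symmetry. That symmetry cannot be removed by local unconstrained coordinates, and the frames used to reach it already have the best possible Sobolev exponent.

Several questions remain. For $D=2$ we obtain translations modulo $\mathbb{Z}_2$, and we do not know whether a finite-range factorization can respect all of them. Averaging a model over the missing translation takes two density evaluations, compared with sixteen in Ref.~\cite{Boyda}. Our gauge also singles out lattice axes, so it does not preserve hypercubic symmetry. Finally, nothing in Eq.~\eqref{eq:gauge} makes the links smooth at weak coupling. Whether unrestricted networks in fewer variables make up for this, and for the heavy-tailed gradients, will have to be tested numerically.

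\appendix

\section{Proof that the gauge condition factorizes the Haar measure}

\subsection{Proof of Theorem~\ref{thm:main}}

A gauge transformation conjugates $A(y)$ and $B(y)$ by $g(y)$. Equations~\eqref{eq:frame}, \eqref{eq:Phi} and~\eqref{eq:rung} therefore give, on $\UU^*$,
\begin{equation}\label{eq:cov}
\begin{aligned}
 \Omega(y;g\cdot U)&\in g(y)\,\Omega(y;U)\,Z,\\
 \Phi(x;g\cdot U)&\in g(x)\,\Phi(x;U)\,Z.
\end{aligned}
\end{equation}
A transformation $\zeta\in Z^\Lambda$ leaves $A$ and $B$, and hence $\Omega$, exactly unchanged. It follows that
\begin{equation}\label{eq:zeta}
 \zeta\cdot W(w,a)=W(w,\zeta\cdot a).
\end{equation}
In particular, $\sigma$ is invariant under $Z^\Lambda$.

\emph{Part (a).} Invariance under $\TT$ holds by construction. By Eq.~\eqref{eq:cov}, $\Phi(\cdot\,;U)^{-1}\cdot U\in\Sigma$ for every $U\in\UU^*$. If $W\in\Sigma$, then $\Phi(x;g\cdot W)\in g(x)Z$. Thus $g\cdot W\in\Sigma$ exactly when $g\in Z^\Lambda$.

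\emph{Part (b).} Draw $g$ from Haar measure and $W$ independently from $\sigma$. We must show that $U=g\cdot W$ is Haar distributed.

Call the temporal links governed by Eq.~\eqref{eq:W0} \emph{bridges}, and let $\Lambda_b$ be the set of their starting sites. Thus $\Lambda_b=\Lambda$ for $D\geq3$, while $\Lambda_b$ consists of the odd time slices for $D=2$. Write $\bar U$ and $\bar W$ for the links other than bridges. For $x\in\Lambda_b$, the frame $\Omega(x+\hat0)$ depends only on these links. Define
\begin{equation}
 c(x)=\Omega(x+\hat0;\bar W)^{-1}g(x+\hat0)^{-1}\Omega(x+\hat0;\bar U).
\end{equation}
This lies in $Z$ by Eq.~\eqref{eq:cov}, and is a function of $(g,\bar W)$. With $a'(x)=a_0(x)c(x)$, the bridges of $U$ are
\begin{equation}\label{eq:bridge}
 U_0(x)=g(x)\,a'(x)\,\Omega(x+\hat0;\bar U)^{-1}.
\end{equation}
The variables $a_0(x)$, $x\in\Lambda_b$, are independent Haar variables, independent of $(g,\bar W)$. The same is therefore true of the $a'(x)$.

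Next, $\bar U$ is Haar distributed and independent of $g|_{\Lambda_b}$. For $D\geq3$ this holds because $\bar W$ is Haar distributed and each fixed $g$ preserves Haar measure. For $D=2$, condition on $g|_{\Lambda_b}$ and on the temporal links of $\bar W$. The temporal links of $\bar U$ are $g(x)a_0(x)g(x+\hat0)^{-1}$ with $x_0$ even. Each contains its own unconditioned factor $g(x)$, so they are independent Haar variables. Conditionally on the rest of $g$ as well, the spatial links of $U$ are still independent Haar variables. This proves the claim.

Thus $\bar U$, $g|_{\Lambda_b}$ and $a'$ are mutually independent. Given $\bar U$ and $a'$, Eq.~\eqref{eq:bridge} expresses the bridges as fixed right translates of the independent Haar variables $g(x)$. Hence $U$ is Haar distributed.

\emph{Part (c).} By Eq.~\eqref{eq:cov}, the inverse of $\Theta$ on $\UU^*$ is
\begin{equation}
 \varphi(x)=[\Phi(x;U)],\qquad W=s(\varphi)^{-1}\cdot U,
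\end{equation}
followed by reading off $(w,a)$ from Eqs.~\eqref{eq:Wi}--\eqref{eq:rung}. Write a Haar-distributed $g$ as $s(\varphi)\zeta$ using Eq.~\eqref{eq:split}. Then $\zeta\cdot W$ has law $\sigma$ and is independent of $\varphi$, so part (b) shows that $\Theta$ preserves measure.

All these formulas commute with $\TT$. The frame $\Omega(y)$ uses links attached within distance $1$ of $y$. Hence $W(w,a)$ and $\Theta$ have range at most $2$. In the other direction, $\varphi$ has range at most $3$, $W$ at most $4$, and $(w,a)$ at most $6$. Finally, by Eq.~\eqref{eq:zeta},
\begin{equation}\label{eq:action}
 g\cdot\Theta(\varphi,w,a)=\Theta([g]\varphi,\,w,\,\zeta\cdot a),
\end{equation}
where $\zeta=s([g]\varphi)^{-1}g\,s(\varphi)\in Z^\Lambda$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:flows}}

The element $\zeta$ in Eq.~\eqref{eq:action} does not depend on $(w,a)$, so $\hat f$ is gauge equivariant. Its other properties follow from Theorem~\ref{thm:main}(c).

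Conversely, let $h$ be a gauge equivariant flow of range at most $r$. Its domain and image are invariant sets of full measure, so by Eq.~\eqref{eq:integration} they meet $\Sigma$ in sets of full $\sigma$-measure. Define $\psi(W)\in(G/Z)^\Lambda$ and $f(W)\in\Sigma$ by
\begin{equation}
 h(W)=s(\psi(W))\cdot f(W).
\end{equation}
Then $f$ commutes with $Z^\Lambda$ and has range at most $2+r+6$ in the variables $(w,a)$. It is bijective, because $f(W)=W'$ has the unique solution $W=s(\psi)\cdot h^{-1}(W')$ with $\psi=[\Phi(\cdot\,;h^{-1}(W'))]^{-1}$.

By Eq.~\eqref{eq:integration}, the model of $h$ is the law of $g\,s(\psi(W))\cdot f(W)$. Since $g$ is Haar distributed and independent of $W$, this is the law of $g\cdot f(W)=\hat f(g\cdot W)$, which is the model of $\hat f$. This equality also shows that the image of $\sigma$ under $f$ has the same null sets as $\sigma$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:ham}}

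Composition with $\Theta$ is unitary. By Eq.~\eqref{eq:action}, it maps the physical states onto the functions $1\otimes\psi$ that are constant in $\varphi$ and invariant under $Z^\Lambda$.

Locality follows by the standard argument for reversible cellular automata~\cite{SW}. Let $u_y$ denote the coordinates $(\varphi,w,a)$ at $y$. The bounded operators on this tensor factor are generated, as a von Neumann algebra, by multiplication by functions of $u_y$ and by averaging over $u_y$. The multiplication operators involve links within distance $6$ of $y$. Replacing $u_y$ changes only links within distance $2$. Their new values depend on coordinates within distance $4$, and hence on the original links within distance $10$. The averaging operator therefore acts only on those links.

An operator $O$ supported on $Y$ thus commutes with the factor at every site farther than $10$ from $Y$. In the new coordinates it is supported within distance $10$ of $Y$, and so is its partial expectation $O'$ in the constant function of $\varphi$. If $O$ is gauge invariant, it preserves the physical states, and on them $O(1\otimes\psi)=1\otimes O'\psi$. \hfill$\Box$

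\section{Proof of the bounds on nonlocal information}

\subsection{Local center fluxes}

\begin{lemma}\label{lem:flux}
For $D\geq3$ there is a $Z$-valued link field $e(U)$, defined almost everywhere, with two properties. Each plaquette of $e$ is a gauge-invariant function of the links in a cube with four sites per side that contains that plaquette. Multiplying any links of $U$ by center elements multiplies the same links of $e$ by the same elements.
\end{lemma}

\begin{proof}
The group $G/Z$ has trivial center. Take a frame $\bar\omega$ for it from Lemma~\ref{lem:general}, and set
\begin{equation}
\begin{aligned}
 X(x)&=s\big(\bar\omega([A(x)],[B(x)])\big),\\
 e_\mu(x)&=\kappa\big(X(x)^{-1}U_\mu(x)X(x+\hat\mu)\big).
\end{aligned}
\end{equation}
A gauge transformation sends $X(x)$ into $g(x)X(x)Z$. It therefore changes $e$ by a $Z$-valued gauge transformation and fixes its plaquettes. The frame at $x$ extends by one step in the directions $\pm\hat1$ and $+\hat2$, which gives the stated support. Center elements on the links do not affect $X$, which gives the second property.
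\end{proof}

\subsection{Proof of Theorem~\ref{thm:center}(a)}

Call a coordinate \emph{short} if its footprint has diameter at most $r$. The torus contains $K=\lfloor L/(100r)\rfloor^D$ disjoint cubes with $100r$ sites per side. We first work in one of them, with the origin at its center.

Put $m=24r$ and consider the box $[0,m]\times[-m,m]^2$ in directions $0,1,2$, with all other coordinates zero. Let $\Gamma_1$ be its face $x_0=0$, let $\Gamma_2$ be the union of its other five faces, and let $C$ be their common boundary. Let $\ell\in Z$ be the oriented product of $e$ around $C$.

\emph{Step 1: $\ell$ is determined by $\eta_r$ and the short coordinates near $C$.} For $k=1,2$, let $I_k$ index the short coordinates whose footprints come within distance $3$ of $\Gamma_k$. Since $Z$ is abelian, $\ell$ is the oriented product of the plaquettes of $e$ over $\Gamma_k$. By Lemma~\ref{lem:flux} and condition (ii), it is a function of $(\xi_{I_k},\eta_r)$ for either $k$.

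Put $J=I_1\cap I_2$. By (iii), these two functions agree almost everywhere for a product measure. Once $(\xi_J,\eta_r)$ is fixed, they depend on disjoint sets of variables, so by Fubini's theorem both are constant almost everywhere. Thus $\ell$ is a function of $(\xi_J,\eta_r)$.

If $i\in J$, there are sites $y\in\Gamma_1$ and $y'\in\Gamma_2$ within distance $3$ of $F_i$. Then $y'_0\leq r+6<m$, so $y'$ is on a side face and within distance $r+6$ of $C$. All of $F_i$ is therefore within distance $2r+9\leq11r$ of $C$. In particular, it lies in the chosen cube.

\emph{Step 2: a vortex changes $\ell$ but not $\xi_J$.} Let $p=-m\hat2$, the midpoint of one side of $C$. Let $M$ be the set of links from $x$ to $x+\hat1$ with $x_1=0$ and $|x-p|\leq11r$. For $z\in Z$, let $T_z$ multiply the links in $M$ by $z$. This preserves Haar measure. Exactly one link of $C$ lies in $M$, so, with a suitable orientation of $C$, it sends $\ell$ to $z\ell$.

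Let $i\in J$. If no link of $M$ has both ends in $F_i$, then $T_z$ fixes $\xi_i$ by (i). Otherwise $F_i$ is within distance $12r$ of $p$. Each $x\in F_i$ is within $11r$ of some $y\in C$, and $|y-p|\leq23r<m$. This forces $y$ to lie on the side of $C$ through $p$. All coordinates of $x-p$ other than the one in direction $1$ are then at most $11r$ in absolute value.

It follows that every link within $F_i$ from the plane $x_1=0$ to the plane $x_1=1$ belongs to $M$. On $F_i$, the map $T_z$ thus coincides with the gauge transformation equal to $z$ for $x_1\leq0$ and to $1$ for $x_1\geq1$. Again $\xi_i$ is unchanged.

\emph{Step 3: counting.} Repeat the construction in all $K$ cubes. Let $\boldsymbol\ell\in Z^K$ collect the loop variables, and let $\xi_*$ collect all the $\xi_J$. The vortices define a measure-preserving action of $Z^K$ that fixes $\xi_*$ and translates $\boldsymbol\ell$. Hence $\boldsymbol\ell$ is Haar distributed and independent of $\xi_*$. By Step 1 it is a function of $(\xi_*,\eta_r)$. For finite $Z$ this gives
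\begin{equation}
 H(\eta_r)\geq H(\eta_r\,|\,\xi_*)\geq H(\boldsymbol\ell\,|\,\xi_*)=K\log|Z|.
\end{equation}
For infinite $Z$, the conditional law of $\boldsymbol\ell$ given $\xi_*$ has no atoms. Then $\eta_r$ cannot be discrete, and its entropy is infinite. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:center}(b)}

Let $L=2^n$. We keep the coordinates $w_i(x)$, with the balls of radius $7$ about $x$ as footprints, and decompose $a^{(0)}=a$ recursively.

Suppose $a^{(k)}$ is a Haar-distributed $Z$-valued link field on the lattice of spacing $2^k$, with $k<n$. Divide that lattice into blocks of $2^D$ sites. In each block choose a spanning tree rooted at the lowest corner. Let $b$ be the gauge transform of $a^{(k)}$ that equals $1$ on the trees, where the transformation is trivial at the roots. The links of $b$ off the trees are independent Haar variables.

For each block and each direction $\mu$, select one link of $b$ leaving the block in direction $+\mu$. Define the corresponding link of $a^{(k+1)}$ to be its value. The \emph{level-$k$ coordinates} of the block are its internal links of $b$ off the tree, and its other outgoing links of $b$, each divided by the selected link in the same direction.

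These coordinates and the links of $a^{(k+1)}$ are again independent Haar variables, and together they determine $b$. A gauge transformation of $a^{(k)}$ changes $b$ by a transformation that is constant on each block. Hence the level-$k$ coordinates are invariant and $a^{(k+1)}$ transforms as a gauge field. At level $n$ there is one site, and we take its $D$ invariant links as the last coordinates. By Theorem~\ref{thm:main}(c), the full family is gauge invariant and independent, and determines almost every orbit.

Give each level-$k$ coordinate the ball of radius $13\cdot2^k$ about its root as footprint. Each step of the recursion uses links of $a^{(k)}$ attached within distance $3\cdot2^k$ of the root. A level-$k$ coordinate therefore uses $a$ within distance $6\cdot2^k$, and links of $U$ with ends within distance $6\cdot2^k+7$. This proves (i).

For (ii), note that a plaquette of $a^{(k)}$ equals the same plaquette of $b$. It is thus a product of the level-$k$ coordinates on its four links, or their inverses, and of factors from $a^{(k+1)}$. These factors cancel unless the plaquette crosses block boundaries in both of its directions. In that case they form the plaquette of $a^{(k+1)}$ at the root of its block. By induction, a plaquette of $a$ at $x$ involves only those level-$k$ coordinates whose roots are within distance $3\cdot2^k$ of $x$.

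A gauge-invariant function of the links in $Q$ has the same value on $U$ and $W$. It is therefore a $Z^\Lambda$-invariant function of the variables $(w,a)$ attached within distance $2$ of $Q$. These links of $a$ lie in a box within distance $3$ of $Q$, which does not wrap around the torus because $L\geq16$. On such a box, the plaquettes of an abelian field determine it up to a gauge transformation. This proves (ii).

For $r\geq14$, all the $w_i(x)$ are short. There are at most $D(L/2^k)^D$ coordinates of level $k$, each $Z$-valued, and they are short unless $2^k>r/26$. Summing the geometric series gives at most $2D(26L/r)^D$ coordinates in $\eta_r$. \hfill$\Box$

\section{Proof that the Sobolev exponent is optimal}

\subsection{Proof of Theorem~\ref{thm:sobolev}(a)}

Constants $C$ below depend only on $N$. Let $\lambda_j$ be the eigenvalues of $A$, let $\delta=\min_{i\neq j}|\lambda_i-\lambda_j|$, and let $E$ be a local smooth choice of the matrix of ordered eigenvectors. At a given point we may choose its phases so that $E^\dagger dE$ has zero diagonal. First-order perturbation theory gives
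\begin{equation}
 (E^\dagger dE)_{ij}=\frac{(E^\dagger\,dA\,E)_{ij}}{\lambda_j-\lambda_i},\qquad i\neq j.
\end{equation}
Hence $|dE|\leq C/\delta$. The entries $b_j=(E^\dagger BE)_{j,j+1}$ then satisfy $|db_j|\leq C/\delta$. Up to a scalar, $\omega$ equals $E\,\mathrm{diag}(e^{i\alpha_j})$ with $\alpha_1=0$ and $\alpha_{j+1}=\alpha_j-\arg b_j$. Since $|b_j|\leq1$, we obtain
\begin{equation}
 |d[\omega]|\leq\frac{C}{\delta}\sum_{j<N}\frac1{|b_j|}.
\end{equation}

Given $A$, the matrix $E^\dagger BE$ is Haar distributed. Each $b_j$ is then a component of a uniform unit vector in $\mathbb{C}^N$, so $\Pr(|b_j|<\epsilon\,|\,A)\leq(N-1)\epsilon^2$. It follows that
\begin{equation}
 \Pr\big(|d[\omega]|>t\big)\leq C\,t^{-2}\,\mathbb{E}\,\delta^{-2}.
\end{equation}
The expectation is finite, because the eigenvalue density is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\leq C\delta^2$.

The map $U\mapsto(A(y),B(y))$ is a submersion with bounded derivative and sends Haar measure to Haar measure. Also, $\Phi(x)$ differs from a frame $\Omega(y)$ by a product of at most two links. This gives the tail bound for $d\Psi$, and so $d\Psi\in L^p$ for $p<2$.

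It remains to see that this pointwise derivative is the weak derivative. The complement of $R$ is a closed semialgebraic set of codimension at least two: repeated eigenvalues occur in codimension three, and, for fixed $A$, each condition $b_j=0$ has real codimension two. Its preimage in $\UU$ has the same codimension. In a coordinate chart, almost every line parallel to an axis therefore misses the singular set, and $\Psi$ is smooth on such lines. The characterization of Sobolev functions by absolute continuity on lines gives $\Psi\in W^{1,p}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:sobolev}(b)}

We use the lifting theorem of Bethuel and Chiron~\cite{BC}: a $W^{1,2}$ map from a Euclidean ball to a compact connected Riemannian manifold without boundary has a $W^{1,2}$ lift to the universal cover. Here the cover is $\SUn\to\SUn/\ZN$. The ratio of two lifts is a $\ZN$-valued Sobolev function, and so is constant on connected open sets. Since $\UU$ is a product of copies of $\SUn$, it is simply connected, and the lifts on coordinate balls can be patched into a global one.

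Suppose $\Psi\in W^{1,2}$ satisfies Eq.~\eqref{eq:anyframe}, and let $\tilde\Psi\in W^{1,2}(\UU,\SUn)$ be a lift. For a constant gauge transformation $X$, the map $U\mapsto X^{-1}\tilde\Psi(X\cdot U)$ is another $W^{1,2}$ lift of $\Psi$. Hence
\begin{equation}
 X^{-1}\tilde\Psi(X\cdot U)=\chi(X)\,\tilde\Psi(U)
\end{equation}
almost everywhere, for some $\chi(X)\in\ZN$. The left side depends continuously on $X$ in $L^2$, so $\chi$ is continuous. Since $\SUn$ is connected, $\chi(X)=\chi(1)=1$ for all $X$. But a central $z\neq1$ acts trivially on $U$, which gives $\chi(z)=z^{-1}\neq1$. This is a contradiction. \hfill$\Box$

\section{The case of $\Un$ and other groups}\label{app:general}

\begin{lemma}\label{lem:general}
Every compact connected Lie group has a frame.
\end{lemma}

\begin{proof}
Haar-almost every pair in such a group generates a dense subgroup~\cite{Auerbach}. The set $R$ of pairs whose joint centralizer is $Z$ therefore has full measure. It is invariant, and it is open because it is the set on which the compact Lie group $G/Z$ acts freely.

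A continuous action of a compact metrizable group on a Polish space has a Borel set meeting each orbit exactly once~\cite{Kechris}. Let $R_0\subset R$ be such a set. Conjugation defines a Borel bijection $(G/Z)\times R_0\to R$, whose inverse is also Borel~\cite{Kechris}. The first component of this inverse, lifted by $s$, satisfies Eq.~\eqref{eq:frame}.
\end{proof}

For $\Un$, Theorem~\ref{thm:main} thus leaves a $\mathrm{U}(1)$ gauge field coupled to unconstrained neutral variables. By Theorem~\ref{thm:center}(a), for $D\geq3$ and $L\geq100r$, eliminating this field requires infinite entropy in coordinates extending beyond distance $r$.

\end{document}
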